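# Sharp Intersection Bounds and a Sampling Inequality for Combined Fractional Systems with Real Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled systems in which each component obeys its own convex combination of left and right fractional derivatives, of Caputo or Riemann–Liouville type. The orders $\alpha_j$ lie in $(0,1)$, and the kernels are real, weakly singular, general analytic kernels. The right-hand sides are only assumed to be Lipschitz in the state, with constants $K_j$. The initial state need not determine a trajectory. We prove that the states at any $C(1+\max_jK_j^{1/\alpha_j})$ distinct interior instants do, with a Lipschitz stability estimate. The constant $C$ depends only on the operators. Consequently, the number of intersections of two distinct trajectories, counted with multiplicity, has at most this order. The order is attained in dimension two, and the conclusion fails if the analytic factor of the kernel is merely smooth. We also deduce a Remez type inequality, and a bound on the number of switchings for fully actuated optimal control problems with a linear objective of polynomial weight.

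## 1. Introduction

Much of recent fractional calculus seeks theorems that hold for whole classes of operators. The general analytic kernels of Fernandez, Özarslan and Baleanu [1] form one such class, containing the classical and the tempered kernels. In another direction, Malinowska and Torres [2] introduced convex combinations of left and right Caputo derivatives, which let a model depend on both its past and its future. Ndaïrou and Torres [3] joined these ideas and considered optimal control problems for the resulting operators.

A basic question for such systems is which data determine a trajectory. The perturbation argument of [3] treats the state as determined by the control and the initial value. This can fail when both one-sided derivatives are present (Example 1), as is known from the theory of generalized Abel equations [4] and two-sided boundary value problems [5]. Even for the ordinary Caputo derivative, distinct trajectories can meet. One therefore wants to know how often they can meet, and how close they can remain on a given set of instants. For the adjoint equation, the same question governs the switchings of optimal controls.

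The closest earlier results are the following:

1. Cong and Tuan [6] proved that trajectories of scalar Caputo equations never meet, whereas those of systems may.
2. Deshpande, Daftardar-Gejji and Vellaisamy [7] described the intersections for linear Caputo systems with constant coefficients, and raised the nonlinear case.
3. For the fractional Laplacian with rough potentials, there are qualitative unique continuation theorems from sets of positive measure [8] and from a point [9].
4. Rüland [10] bounded the vanishing order for $C^1$ potentials, and the nodal sets of eigenfunctions on analytic manifolds. Zhang [11] counted the zeros of eigenfunctions of the fractional Laplacian on an interval.

None of these works bounds the total number of zeros for bounded measurable coefficients. Here we obtain the sharp order of that number, for non-symmetric systems with different orders and kernels. It follows from a stronger statement, a sampling inequality at arbitrarily placed instants. This resembles the Turán–Nazarov inequality for exponential polynomials [12] and its discrete version [13], although our solutions need not be differentiable. The state–adjoint systems of optimal control are covered whenever their right-hand side is Lipschitz.

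Counting zeros by complexification follows Donnelly and Fefferman [14]. Our extension to the complex plane is built by Carleman's method for Abel equations (see [4]). It is not holomorphic, and we treat it by the similarity principle of Carleman, Bers and Vekua [15]. Least superharmonic majorants appear as weights in Koosis's work on multipliers [16]. The new step is an obstacle problem whose obstacle is constant on vertical lines. The mass on its contact set must compensate for the zeros, and we show that this mass has bounded density at the natural scale of the equation.

Section 2 contains definitions and known tools. Section 3 constructs the complex extension (Lemmas 4 and 5). Section 4 proves the sampling inequality (Theorem 1), derives its consequences (Corollaries 1 and 2 and Theorem 2), and discusses sharpness (Examples 2 and 3). Section 5 lists some remaining questions.

## 2. Preliminaries

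We work on $[0,1]$, to which any compact interval can be rescaled. The left and right Riemann–Liouville integrals are denoted by $I_+^\alpha$ and $I_-^\alpha$.

**Definition 1** (cf. [1]). Let $0<\alpha<1$ and $\beta>0$. Let $\bar A(w)=\sum_{m\ge0}\bar a_mw^m$ have real coefficients, $\bar a_0\ne0$, and radius of convergence greater than one. The associated kernel is
$$k(t)=t^{-\alpha}\bar A(t^\beta).$$

The condition $\bar a_0\neq0$ is forced by the inversion formula that defines $\bar A$ in [1,3]. Those papers also allow complex parameters, which we do not.

**Definition 2.** For $\gamma\in[0,1]$, $x\in L^1(0,1)$ and $x^0,x^1\in\mathbb R$, set, in the sense of distributions,
$$D[x;x^0,x^1]=\frac d{dt}\left[\gamma\int_0^tk(t-s)(x(s)-x^0)\,ds-(1-\gamma)\int_t^1k(s-t)(x(s)-x^1)\,ds\right].\tag{1}$$
The *combined Caputo operator* is ${}_CD^\gamma x=D[x;x(0),x(1)]$, with domain $C[0,1]$. The *combined Riemann–Liouville operator* is ${}_{RL}D^\gamma x=D[x;0,0]$, with domain $L^1(0,1)$. Both are called *combined operators*.

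**Notation.** We define $\mu\in\mathbb C$ and $p,q\in[0,\alpha]$ by
$$\mu=\gamma+(1-\gamma)e^{i\pi\alpha}=|\mu|e^{i\pi q},\qquad p=\alpha-q.\tag{2}$$
Thus $\gamma\sin\pi q=(1-\gamma)\sin\pi p$. The reflection $t\mapsto1-t$ exchanges $\gamma$ with $1-\gamma$, and $p$ with $q$.

**Example 1.** Let $\bar A=1$, $0<\gamma<1$ and $x(t)=\int_0^ts^{p-1}(1-s)^{q-1}ds$. Euler's integral gives
$$\int_0^1x'(s)(z-s)^{-\alpha}ds=\frac{\Gamma(p)\Gamma(q)}{\Gamma(\alpha)}\,z^{-q}(z-1)^{-p}.$$
Let $z\to t+i0$, multiply by $e^{i\pi p}$, and take imaginary parts. This yields ${}_CD^\gamma x=0$, although $x(0)=0$ and $x\not\equiv0$.

The Cauchy transform $\mathcal Cf(z)=\frac1\pi\iint\frac{f(\zeta)}{z-\zeta}\,dA(\zeta)$ satisfies $\bar\partial\mathcal Cf=f$. We use the Cauchy–Pompeiu formula and three standard facts.

- **(F1)** Holomorphic functions on the two sides of an interval continue each other if their distributional boundary values agree.
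- **(F2)** If $f$ is holomorphic, then $|f|^{1/4}$ is subharmonic.
- **(F3)** If $f$ is a finite measure, the mean of $|\mathcal Cf|$ on a disc of radius $r$ is at most $C\|f\|/r$. If $f$ has no atom at $a$, the mean on $B(z,|z-a|/2)$ is $o(1/|z-a|)$ as $z\to a$.

**Lemma 1** (Obstacle problem, see [17,18]). *Let $\Omega$ be an open rectangle and $f\in C^\infty(\overline\Omega)$. Let $\psi$ be smooth near $\partial\Omega$, with $\psi>f$ on $\partial\Omega$. There is a least superharmonic function $\Psi$ that majorizes $f$ in $\Omega$ and $\psi$ on $\partial\Omega$. It belongs to $C(\overline\Omega)\cap C^{1,1}_{\rm loc}(\Omega)$, equals $\psi$ on $\partial\Omega$, and satisfies $\Delta\Psi=\mathbf 1_{\{\Psi=f\}}\Delta f$ almost everywhere.*

## 3. Fundamental Properties

Fix combined operators $D_1,\dots,D_n$, each with its own type and parameters $\alpha_j,\beta_j,\gamma_j,\bar A_j$. Positive constants $c,C$ depend only on these operators.

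We consider real functions $x=(x_1,\dots,x_n)$, with $x_j$ in the domain of $D_j$ and $D_jx_j\in L^1$, such that
$$|D_jx_j-F_j|\le\kappa^{\alpha_j}|x|\quad\text{a.e.},\qquad j=1,\dots,n.\tag{3}$$
Here $\kappa\ge1$, and the $F_j$ are real polynomials of degree at most $\kappa$. Throughout this section, $\|x\|_{L^1}=1$.

**Notation.** Points of the plane are written $s+iy$, and $d(s)=\min(s,1-s)$. For a small constant $\eta\in(0,1/10)$, let
$$\Omega=(-\eta,1+\eta)\times(-\eta,\eta),\qquad\Sigma=\Omega\cap\{0<s<1\}.$$
Let $\Omega'$ be defined like $\Omega$, with $2\eta$ in place of $\eta$.

Put $\theta_j^0=1-p_j$ if $p_j>0$, and $\theta_j^0=1-\alpha_j$ otherwise. Define $\theta^1_j$ from $q_j$ in the same way. Both numbers lie in $[1-\alpha_j,1)$. Fix $\sigma>0$ smaller than all of $\alpha_j$, $1-\alpha_j$, $\beta_j$, $1-\theta_j^0$ and $1-\theta^1_j$. Set
$$\omega_j(z)=\min(1,\kappa|z|)^{\theta_j^0}\min(1,\kappa|1-z|)^{\theta_j^1},\qquad\rho=\sum_j\omega_j|x_j|,$$
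$$\varepsilon(r)=(\kappa r)^\sigma+(\kappa r)^{1-\sigma},\qquad Q(s+iy)=\frac{\varepsilon(|y|)}{|y|}\Big(1+\frac{|y|}{d(s)}\Big)^{1-\sigma},$$
with $Q=0$ for $s\notin(0,1)$.

A weight $\mathfrak e$ on $\Omega'\cap\{0\le s\le1\}\setminus\{0,1\}$ is *admissible* if it is comparable to a product $\mathfrak e^0(|z|)\,\mathfrak e^1(|1-z|)$ of the following kind. Each factor equals $1$ at $r=1$. Its logarithmic slope $r\frac{d}{dr}\log$ lies in $[-1,1]$ for all $r$, and in $[0,1]$ for $r<1/\kappa$. Admissible weights satisfy
$$c|z(1-z)|\le\mathfrak e(z)\le C\kappa,\qquad\frac{\mathfrak e(z)}{\mathfrak e(\zeta)|\zeta-z|}\le C\kappa^2\Big(\frac1{|\zeta-z|}+\frac1{|\zeta|}+\frac1{|\zeta-1|}\Big).\tag{4}$$
The factor $\kappa^2$ can be omitted when $z$ and $\zeta$ lie within $1/(2\kappa)$ of the same endpoint.

**Lemma 2.** *For $a\in\mathbb R$, $r>0$ and $z\in\mathbb C$,*
$$\iint_{B(a,r)}\frac{Q(\zeta)}{|\zeta-z|}\,dA\le C\varepsilon(r).$$
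*The integrands are uniformly integrable on bounded sets as $z$ varies. In particular, $\mathcal Cf$ is continuous if $f$ has bounded support and is dominated by a multiple of $Q$.*

**Proof.** Put $y'=|y-\operatorname{Im}z|$. Integration in $s$ bounds the integral by
$$C\int_{-r}^r\frac{\varepsilon(|y|)}{|y|}\Big[\log\Big(2+\frac r{y'}\Big)+\Big(\frac{|y|}{y'}\Big)^{1-\sigma}\Big]dy\le C\varepsilon(r).$$
With the kernel $|\zeta-z|^{-1-\sigma/2}$, the bracket becomes $y'^{-\sigma/2}+|y|^{1-\sigma}y'^{\sigma/2-1}$, and the integral is still bounded uniformly in $z$. Hölder's inequality then gives uniform integrability. ∎

**Lemma 3.** *For each component, the boundary parameters in (1) and the polynomial in (3) satisfy*
$$\gamma|x^0|+(1-\gamma)|x^1|+\sup_{\Omega'}|F|\le e^{C\kappa}.$$

**Proof.** Let $X=\gamma|x^0|+(1-\gamma)|x^1|$. If $\psi\in C^1[0,1]$ vanishes at both ends, then (1) and (3) give
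$$\left|\int_0^1\psi\,\big[F+\gamma x^0k(t)+(1-\gamma)x^1k(1-t)\big]dt\right|\le C\kappa\|\psi'\|_\infty.$$
Taking $\psi=t(1-t)F$ and using Markov's inequality, we obtain $\|F\|_{C^1[0,1]}\le C\kappa^C(1+X)$.

Choose $\psi_0\in C_c^\infty(0,1)$ with $\int\psi_0=0\ne\int t^{-\alpha}\psi_0$. For small $\delta$, testing with $\psi_0(t/\delta)$ and $\psi_0((1-t)/\delta)$ gives
$$c\,\delta^{1-\alpha}X\le C\kappa/\delta+C\delta^2\kappa^C(1+X).$$
A choice $\delta=c\kappa^{-C}$ yields $X\le C\kappa^C$. The Bernstein–Walsh inequality now bounds $F$ on $\Omega'$. ∎

**Lemma 4** (Complex extension). *The function $x$ is continuous on $(0,1)$, after modification on a null set. It extends to a continuous $U:\Sigma\to\mathbb C^n$ with $\omega_j|U_j|\le e^{C\kappa}$. The function $J=\bar\partial U$ satisfies*
$$|J|+|y||\partial_yJ|\le C\frac{\varepsilon(|y|)}{|y|}|x(s)|,\qquad\omega_j|J_j|\le CQ\rho(s).\tag{5}$$

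**Proof.** *Construction.* Consider one component and omit its index. By reflection we may assume $\gamma>0$, so that $p>0$. We may also normalize $\bar a_0\Gamma(1-\alpha)=1$. Put $g=Dx-F$ and, with principal branches,
$$M(z)=\sum_{m\ge0}\bar a_m\frac{\Gamma(m\beta+1-\alpha)}{\Gamma(m\beta+1)}z^{m\beta},\qquad R=M'.$$
For small $\eta$, these series converge wherever they are used below. We have $M(0)=1$ and $|R|+|zR'|\le C|z|^{\beta-1}$. Termwise integration gives $k*v=I_+^{1-\alpha}(v+R*v)$.

Define
$$f_+=\gamma\Big[x+\int_0^tR(t-u)x(u)\,du-x^0M(t)\Big]-I_+^\alpha(F+g),$$
$$f_-=(1-\gamma)\Big[x+\int_t^1R(u-t)x(u)\,du-x^1M(1-t)\Big].$$
The identity $Dx=F+g$ says that $G:=I_+^{1-\alpha}f_+$ equals $G_0+I_-^{1-\alpha}f_-$ for a constant $G_0$. By Lemma 3, $\|G\|_{L^1}+|G_0|\le e^{C\kappa}$. In the upper half-plane let
$$W(z)=\frac1{\Gamma(\alpha)}\int_0^1G(u)(z-u)^{\alpha-1}du+\frac{G_0(z-1)^\alpha}{\Gamma(\alpha+1)}.$$
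Its boundary value on $(0,1)$ is $\int_0^tf_+-e^{i\pi\alpha}\int_t^1f_-$. Hence $W'$ has the distributional boundary value $f_++e^{i\pi\alpha}f_-$.

Write $I_+^\alpha F=t^\alpha F^*(t)$, where $F^*$ is a real polynomial. For $z=s+iy\in\Omega'$ with $y>0$, define
$$\begin{aligned}\mu U(z)={}&W'(z)+z^\alpha F^*(z)+\gamma x^0M(z)+\int_{u<s}\Big[\frac{(z-u)^{\alpha-1}}{\Gamma(\alpha)}g(u)-\gamma R(z-u)x(u)\Big]du\\&+(1-\gamma)e^{i\pi\alpha}\Big[x^1M(1-z)-\int_{u>s}R(u-z)x(u)\,du\Big],\end{aligned}\tag{6}$$
where $u$ ranges over $(0,1)$. Put $U(\bar z)=\overline{U(z)}$. Both distributional boundary values of $U$ on $(0,1)$ equal $x$.

Off the real axis, $J=\bar\partial U$ vanishes unless $0<s<1$. There, for $y>0$,
$$2\mu J=\frac{(iy)^{\alpha-1}}{\Gamma(\alpha)}g(s)-\big[\gamma R(iy)-(1-\gamma)e^{i\pi\alpha}R(-iy)\big]x(s).$$
We extend $J$ by zero outside $\Omega'$. Restoring the indices, we get
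$$|J_j|+|y||\partial_yJ_j|\le C\kappa^{\alpha_j}|y|^{\alpha_j-1}\sum_{j'}|x_{j'}(s)|+C|y|^{\sigma-1}|x_j(s)|.\tag{7}$$
This gives the first part of (5). For $s\le1/2$,
$$\frac{\omega_j(s+iy)}{\omega_{j'}(s)}\le C\Big(1+\frac{|y|}s\Big)^{1-\sigma}\min(1,\kappa|y|)^{-(\theta^0_{j'}-\theta^0_j)_+},$$
and $\alpha_j-(\theta^0_{j'}-\theta^0_j)_+\ge\sigma$. With the symmetric estimate for $s\ge1/2$, this gives the second part.

*Representation.* Let $\Xi(z)=z^{1-p}(1-z)^{1-q}$, omitting the second factor if $\gamma=1$, and put $Y=\Xi U$. We call $(-2\eta,0)$ and $(1,1+2\eta)$ the slits. On them, $Y(t+i0)$ is real analytic. Let $b(t)$ be its imaginary part.

On the left slit, every term of (6) other than $\gamma x^0M$ is a real multiple of $e^{i\pi\alpha}$. Hence, by (2),
$$b(t)=\gamma x^0\,|\Xi(t)/\mu|\,\operatorname{Im}\big[e^{i\pi(1-\alpha)}M(t+i0)\big].$$
On the right slit, every term other than the one containing $x^1$ is real, and
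$$b(t)=-(1-\gamma)x^1\,|\Xi(t)/\mu|\,\operatorname{Im}\big[e^{i\pi\alpha}M(1-t-i0)\big].$$
Since $M(0)=1$, we can fix $\eta$ so small that, on each slit, $b$ is either identically zero or nowhere zero.

Define $Y_1$ by
$$Y=Y_1+\mathcal C(\Xi J)+\frac1\pi\int_{\rm slits}\frac{b(t)}{t-z}\,dt.\tag{8}$$
By (7), $\mathcal C(\Xi J)(\cdot+iy)$ depends continuously on $y$ in $L^1_{\rm loc}$. So (F1) shows that $Y_1$ is holomorphic in $\Omega'\setminus\{0,1\}$.

Directly from (6),
$$|U|\le e^{C\kappa}|y|^{\alpha-2},\quad\text{and}\quad|U|\le e^{C\kappa}|y|^{\sigma-1}\ \text{ if }\gamma=1.\tag{9}$$
The second bound holds because $G=G_0$ when $\gamma=1$. Apply (F2) and (F3) on $B(z,|z|/2)$. If $\gamma<1$, then $Y$ contributes $O(|z|^{q-1})$ with $q>0$. If $\gamma=1$, it contributes $O(|z|^{\sigma-1})$. Thus $Y_1=o(1/|z|)$, and the singularity at $0$ is removable. The same argument applies at $1$.

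On discs of radius $\eta/2$ centred on $\partial\Omega$, (F2), (F3) and (9) give $|Y_1|\le e^{C\kappa}$ at the centre. By the maximum principle, this bound holds throughout $\Omega$. The last term of (8) is bounded by $e^{C\kappa}$ on $\Sigma$.

*Boundedness.* Insert (7) in (8) at a real point $t$, and split the area integral at $|\zeta-t|=\delta$. For $v=(|x_j|)_j$ we obtain
$$v_j\le\frac{e^{C\kappa}}{\delta\,\Xi_j}+(\mathcal A_\delta v)_j,$$
where the positive linear operator $\mathcal A_\delta$ comes from the region $|\zeta-t|<\delta$. Since
$$|\Xi_j(\zeta)|\int_0^1\frac{dt}{\Xi_j(t)|\zeta-t|}\le C\log\frac2{|y|},$$
its norm on $L^1$ is at most $C\kappa\delta^{\sigma/2}$. The weight $\omega_j/|\Xi_j|$ is admissible. Hence, by (4), the proof of (5), and Lemma 2, its norm for $\sum_j\|\omega_jv_j\|_\infty$ is at most $C\kappa^2\varepsilon(\delta)$.

For $\delta=c\kappa^{-C}$ both norms are at most $1/2$, and iteration gives $\rho\le e^{C\kappa}$. Continuity and the bound for $\omega_j|U_j|$ now follow from (8), (4), (5) and Lemma 2. ∎

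The next result removes the branching of $U$ at the endpoints.

**Lemma 5** (Factorization). *On $\Sigma$ one has $U_j=E_jV_j$, where $E_j$ is holomorphic and zero-free, and $\mathfrak e_j=\omega_j|E_j|$ is admissible. The function $V_j$ is defined on $\Omega'\setminus\{0,1\}$, and $V_j-\mathcal C(J_j/E_j)$ is holomorphic in $\Omega'$. Moreover, $z(1-z)V_j$ is continuous, and $|V_j|\le e^{C\kappa}$ on $\partial\Omega$.*

**Proof.** We keep the preceding notation. On a slit where $b\equiv0$, put $\xi=0$. Otherwise choose $\xi(t)\in(0,1)$ so that $Y(t+i0)e^{-i\pi\xi}$ is real on the left slit, or $Y(t+i0)e^{i\pi\xi}$ is real on the right slit. Then $\xi$ is real analytic. Set
$$\mathcal E(z)=\exp\Big(\int_{-2\eta}^0\frac{\xi(t)\,dt}{t-z}+\int_1^{1+2\eta}\frac{\xi(t)\,dt}{z-t}\Big),\qquad E=\frac{\mathcal E}\Xi,\qquad V=\frac Y{\mathcal E}.$$

For $\operatorname{Re}z\ge0$, replacing $z$ by $r=|z|$ changes the first integral by $O(1)$. The exponential of the resulting integral has logarithmic slope $r\int\xi(t)(r-t)^{-2}dt\in[0,1]$. The second integral is symmetric, so $\mathfrak e$ is admissible. Since $0\le\xi\le1$, we also have $|\mathcal E|\ge c|y|$ on $\Omega'$.

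By (4) and (5), $\zeta(1-\zeta)J/E$ is dominated by $e^{C\kappa}Q$. Use Lemma 2 and the identity $z\,\mathcal Cf(z)=\mathcal C(\zeta f)(z)-\mathcal C(\zeta f)(0)$, together with its analogue at $1$. They show that $z(1-z)\mathcal C(J/E)$ is continuous, is bounded by $e^{C\kappa}$ on $\Omega'$, and vanishes at $0$ and $1$.

The boundary values of $V$ on the slits are real. By Schwarz reflection, $V_1=V-\mathcal C(J/E)$ is holomorphic in $\Omega'\setminus\{0,1\}$.

If $b\equiv0$ on the left slit, then (8) shows that $0$ is a removable singularity. Otherwise $x^0\ne0$, so the operator is of Caputo type and this component is bounded. By (9), (F2) and $|\mathcal E|\ge c|y|$, we have $V_1=o(|z|^{-2})$. Along the positive axis, $|tV(t)|\le Ct^{1-p}|x(t)|\to0$, which excludes a simple pole. The point $1$ is treated in the same way.

Finally, (9) and (F2) give the bound on $\partial\Omega$. ∎

**Lemma 6.** *Let $a\in(0,1)$ and $0<\delta\le\min(d(a),\eta)$. For $|t-a|\le\delta/2$,*
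$$|x(t)|\le e^{C\kappa}\delta^{-C}\big(|x(a)|+|t-a|^{1-\sigma/4}\big).$$

**Proof.** By Lemma 4, the estimate holds with exponent $0$ in place of $1-\sigma/4$. It also holds with any exponent in $[0,1]$ when $|t-a|\ge\delta/4$. For the remaining $t$, the Cauchy–Pompeiu formula gives
$$|x(t)-x(a)|\le e^{C\kappa}\delta^{-C}|t-a|\Big(1+\iint_{B(a,\delta/2)}\frac{|y|^{\sigma-1}|x(s)|}{|\zeta-t||\zeta-a|}\,dA\Big).$$
For $0\le\theta<1-\sigma$, the integral with $|s-a|^\theta$ in place of $|x(s)|$ is at most $C|t-a|^{\theta+\sigma-1}$, by scaling. So the estimate with exponent $\theta$ implies the estimate with exponent $\theta+\sigma$, and with any smaller exponent. Finitely many steps reach $1-\sigma/4$. ∎

## 4. Main Results

### 4.1. The Sampling Inequality

**Theorem 1.** *Let $D_1,\dots,D_n$ be combined operators as in Definitions 1 and 2. There is a constant $C_0\ge1$, depending only on them, with the following property. If $x$ satisfies (3), $N\ge C_0\kappa$, and $t_1,\dots,t_N\in(0,1)$ are distinct, then*
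$$\|x\|_{L^1(0,1)}\le\mathfrak d^{-C_0}\max_l|x(t_l)|,\qquad\text{where}\quad\mathfrak d=\min_l\prod_{l'\ne l}|t_l-t_{l'}|.\tag{10}$$

**Proof.** We may assume that $\|x\|_{L^1}=1$, that $N\ge\kappa$, and that $N$ is large. One half of $[0,1]$ contains at least $N/2$ of the points, so $\mathfrak d\le2^{1-N/2}$. Thus factors $C^N$ and $e^{C\kappa}$ are bounded by $\mathfrak d^{-C}$.

Discard the leftmost and rightmost points. Call the remaining set $T$, and let $P(z)=\prod_{t_l\in T}(z-t_l)$. The points of $T$ are at distance at least $\mathfrak d$ from each other and from $0$ and $1$. Also, $|P'|\ge\mathfrak d$ on $T$.

Let $\tau=\mathfrak d^{C_*}$ for a large constant $C_*$, and suppose that $|x|\le\tau^2$ on $T$. It suffices to deduce $N\le C\kappa$. The constants $c,C$ below do not depend on $C_*$.

**Step 1: turning small values into zeros.** Let $\mathcal O$ be the set of $s\in(0,1)$ with $\operatorname{dist}(s,T)<2\tau$ or $d(s)<\tau'$, where $0<\tau'<\tau$. Put
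$$V_j^\circ=\mathcal C(\mathbf 1_{s\in\mathcal O}J_j/E_j).$$

By Lemma 6, $|x|\le\mathfrak d^{-C}\tau^{1-\sigma/4}$ within $2\tau$ of $T$. The integral of $|y|^{\sigma-1}/|\zeta-z|$ over a vertical strip of width $4\tau$ is at most $C\tau^\sigma$. So the strips around $T$ contribute at most $\mathfrak d^{-C}\tau^{1+3\sigma/4}$ to $|V_j^\circ|$.

By (4) and Lemma 2, the contribution of the two end strips tends to zero as $\tau'\to0$. This holds uniformly on $T\cup\partial\Omega$, and uniformly on $\Sigma$ after multiplication by $\mathfrak e_j$. Fix $\tau'$ so that these contributions are at most $\tau^2$.

Let $\Pi_j$ be the Lagrange polynomial interpolating $V_j-V_j^\circ$ on $T$. Then $|\Pi_j|\le\mathfrak d^{-C}\tau^{1+3\sigma/4}$ on $\overline\Omega$. Define
$$\tilde V_j=V_j-V_j^\circ-\Pi_j,\qquad\tilde U_j=E_j\tilde V_j,\qquad\tilde J=\mathbf 1_{s\notin\mathcal O}J,\qquad\tilde\rho=\sum_j\omega_j|\tilde U_j|.$$
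The function $\tilde V_j$ vanishes on $T$, is holomorphic near $T$, and satisfies $\bar\partial\tilde V_j=\tilde J_j/E_j$. For large $C_*$ we have $|\tilde\rho-\rho|\le\tau^{1+\sigma/2}$ on $(0,1)$. Fix $L=C\kappa$ such that $\rho+1<e^L$ on $(0,1)$ and $|\tilde V_j|\le e^L$ on $\partial\Omega$.

**Step 2: the obstacle problem.** Choose $\phi:\mathbb R\to[-\infty,\infty)$ such that:

- $e^\phi\in C_c^\infty(0,1)$, and $e^\phi=0$ within $\tau$ of $T$;
- $e^\phi\le\rho+\tau^2$ on $(0,1)$;
- $e^\phi\ge\rho$ on $(0,1)\setminus\mathcal O$.

Let $\Psi$ solve the obstacle problem in $\Omega$ with obstacle $\phi(s)-\log|P|$ and boundary values $L-\log|P|$. Every competitor is at least $L-N\log2$. We may therefore truncate the obstacle smoothly below that level, and Lemma 1 applies.

Put $\Phi=\Psi+\log|P|$. This function is even in $y$ and equals $L$ on $\partial\Omega$. Since $L-\log|P|$ is a competitor, $\phi(s)\le\Phi\le L$.

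We claim that $\Phi$ is nondecreasing in $|y|$. This follows by the moving plane method. For $0<a<\eta$, compare $\Phi$ with $\Phi^a(s,y)=\Phi(s,2a-y)$ on the part of $\Omega$ where $2a-\eta<y<a$. There $\Phi^a$ is superharmonic, and $\Phi\le\Phi^a$ on the boundary. Where $\Phi>\Phi^a$, we have $\Phi>\phi$, so $\Phi$ is subharmonic. The maximum principle gives $\Phi\le\Phi^a$, which proves the claim.

The contact set $\{\Phi=\phi>-\infty\}$ is therefore a compact union of vertical segments $|y|\le h(s)$. On it, $\nabla\Phi=(\phi',0)$. Put $h=0$ where there is no contact, and $m=-\phi''\mathbf 1_{h>0}$. Then $m\ge0$ a.e., and
$$\Delta\Phi=2\pi\sum_{t_l\in T}\delta_{t_l}-2\pi\nu,\qquad d\nu=\frac1{2\pi}m(s)\mathbf 1_{|y|\le h(s)}\,ds\,dy.\tag{11}$$

If $s\in(0,1)$ and $\operatorname{dist}(s,T)\ge\tau$, then $e^{\Phi(s)}\ge2^{-N}|P(s)|\ge4^{-N}\mathfrak d\,\tau$. For large $C_*$, such points satisfy
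$$\rho(s)+\tau^2\le\tilde\rho(s)+e^{-\kappa}e^{\Phi(s)}.\tag{12}$$
In particular, $e^{\Phi}\le2\tilde\rho$ at every real contact point. Note also that (5) gives $\omega_j|\tilde J_j|\le CQe^\Phi$.

**Step 3: a comparison estimate.** Let $a\in[0,1]$ and $0<r<\eta$. Let $\nu'\le\nu$ be a positive measure of mass $3$ carried by $B(a,r)$. Define
$$\chi(z)=\int\log|z-\zeta|\,d\nu'(\zeta)+\text{constant},\qquad\min\chi=0.$$
Comparison with the value at $a$ gives $e^{\chi(z)}\ge c(1+|z-a|/r)^3$.

Put $z_0=a+ir$, $\mathfrak e_j^*=\mathfrak e_j/|z(1-z)|$ and $V^*=\mathfrak e_j^*(z_0)\,z(1-z)\tilde V_j$. We claim that
$$|V^*|\le C\varepsilon(r)e^{\Phi+\chi}\quad\text{in }\Omega.\tag{13}$$

The logarithmic slopes of $\mathfrak e_j^*$ lie in $[-2,0]$. Hence
$$\mathfrak e_j^*(z_0)\le Cr^{-2},\qquad\frac{\mathfrak e_j^*(z_0)}{\mathfrak e_j^*(\zeta)}\le C\Big(1+\frac{|\zeta-a|}r\Big)^2.$$
The first bound and $\varepsilon(r)\ge r$ give (13) on $\partial\Omega$. The second gives
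$$|\bar\partial V^*|\le C(1+|\zeta-a|/r)^{-1}Q\,e^{\Phi+\chi}.$$

For a large constant $C'$, let
$$\mathcal U=\{z\in\Omega\setminus T:|V^*|>C'\varepsilon(r)e^{\Phi+\chi}\},\qquad\psi=\mathcal C(\mathbf 1_{\mathcal U}\,\bar\partial V^*/V^*).$$
We have $\sum_{l\ge0}2^{-l}\varepsilon(2^lr)\le C\varepsilon(r)$. So, by Lemma 2, $\psi$ is continuous and $|\psi|\le C/C'\le1$.

The function $V^*e^{-\psi}$ is holomorphic in $\mathcal U$, and $\Phi+\chi$ is superharmonic there. Hence $\log|V^*|-\operatorname{Re}\psi-\Phi-\chi$ is subharmonic in $\mathcal U$. It is bounded above, because $\tilde V_j/P$ is holomorphic near $T$. On $\partial\mathcal U\setminus T$ it is at most $1+\log(C'\varepsilon(r))$. Since $T$ is finite, the maximum principle proves (13).

Using the slopes of $\mathfrak e_j^*$ once more, we obtain
$$\tilde\rho(z)\le C\varepsilon(r)e^{\Phi(z)+\chi(z)}\quad\text{if }z\in\Sigma,\ \ |z|\ge\frac{|z_0|}{10},\ \ |1-z|\ge\frac{|1-z_0|}{10}.\tag{14}$$

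**Step 4: bounded mass at scale $1/\kappa$.** We show that, for a small constant $c_1$ and $r_1=c_1/\kappa$, every disc of radius $r_1$ with real centre has $\nu$-mass less than $3$.

Suppose not. Then there is a disc $B=B(a,r)$ with $\nu(B)=3$ and $r\le3r_1$, such that either $d(a)\ge2r$ or $a\in\{0,1\}$. Apply Step 3 to $\nu'=\nu|_B$.

The minimum of $\chi$ is attained on the support of $\nu'$. By (11), $\nu'$ is a superposition of uniform measures on vertical segments symmetric about the real axis. Thus $\chi(s)\le\chi(s+iy)$. It follows that there is a real contact point $t$ with $|t-a|\le r$ and $\chi(t)=0$. We claim that
$$\tilde\rho(t)\le C\varepsilon(r)e^{\Phi(t)}.$$
For small $c_1$, this contradicts $e^{\Phi(t)}\le2\tilde\rho(t)$.

The claim follows from (14), unless $a$ is an endpoint and $|t-a|<r/2$. In that case suppose $a=0$. The function $\Phi+\chi-\log|P|$ is harmonic in $B$. So there is a meromorphic $w$ in $B$ with $|w|=e^{-\Phi-\chi}$, whose poles are simple and lie in $T$.

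Apply the Cauchy–Pompeiu formula to $w\tilde V_j$ on $B(0,3r/4)$, and multiply by $\mathfrak e_j(t)$. By (13), the boundary term is at most
$$C\varepsilon(r)\,\mathfrak e_j(t)/\mathfrak e_j(ir)\le C\varepsilon(r).$$
The area term is also at most $C\varepsilon(r)$. This follows from $\omega_j|w\tilde J_j|\le CQ$, Lemma 2, and (4) without the factor $\kappa^2$. The claim is proved.

Cover an interval $I$ by discs of radius $r_1$, and use $\min(h,H)\le(2H/r_1)\min(h,r_1/2)$. This gives
$$\int_Im\,\min(h,H)\,ds\le C\kappa H(1+\kappa|I|)\qquad\text{for }H\ge1/\kappa.\tag{15}$$

**Step 5: slopes at tall contact segments.** Given $H$, write $\Lambda=\kappa H$ and $r=H\Lambda^{-1/4}$. We prove that there are constants $\Lambda_0$ and $C_1$ with the following property. If $\Lambda\ge\Lambda_0$, $h(t)\ge2H$, $d(t)\ge H$, and
$$\int_{t-r}^tm\mathbf 1_{h\ge2H}\,ds\ge\frac{\Lambda^{1/4}}r,\qquad\int_t^{t+r}m\mathbf 1_{h\ge2H}\,ds\ge\frac{\Lambda^{1/4}}r,\tag{16}$$
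then $S=\phi'(t)$ satisfies $|S|\le C_1\kappa$.

Let $\ell(z)=\phi(t)+S(z-t)$ and $\mathcal R=[t-3r,t+3r]\times[-H,H]$. We first show that
$$\Phi\le\ell(s)+1\ \text{ on }\mathcal R,\qquad\Phi\le\ell(s)+1-\Lambda^{1/4}\ \text{ on }\mathcal R\cap\{|s-t|\ge2r\}.\tag{17}$$

Let $\vartheta(y)=\sin(\pi(y-H)/H)$ on $[H,2H]$, and $\vartheta=0$ elsewhere. Define
$$\Theta(y)=\frac{\int_0^y\vartheta^7}{\int_0^\infty\vartheta^7},\qquad\bar\Phi(s)=\int\Phi\,\Theta'\,dy,\qquad Z(s)=\int\Phi_y\,\vartheta^6\,dy.$$
We have $\Phi_y\ge0$ for $y>0$, $|\Theta''|\le CH^{-2}\vartheta^6$, and $(\vartheta^6)''\ge-CH^{-2}\vartheta^6$. Using (11) and integrating by parts in $y$, we find
$$\bar\Phi''\le-m\,\Theta(h)+CH^{-2}Z,\qquad Z''\le m\,\vartheta(h)^6+CH^{-2}Z.$$

Since $h(t)\ge2H$, we have $Z(t)=Z'(t)=0$, and $\ell$ is tangent to $\bar\Phi$ at $t$. Apply Gronwall's inequality to $Z$ and insert the result in the first inequality. For $|s-t|\le3r$ this gives
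$$\bar\Phi(s)-\ell(s)\le-\int|s-u|\,m(u)\big[\Theta(h(u))-C\Lambda^{-1/2}\vartheta(h(u))^6\big]du,$$
the integral being over the interval between $t$ and $s$.

The bracket is $0$ for $h\le H$ and $1$ for $h\ge2H$. It is always at least $-C\Lambda^{-2}$, because $\Theta\ge c\vartheta^8$. By (15), its negative part contributes at most $C\Lambda^{-2}(\kappa r)^2=C\Lambda^{-1/2}\le1$. By monotonicity, $\Phi\le\bar\Phi(s)$ on $\mathcal R$. Together with (16), this proves (17).

Next, restrict $\nu$ to $\{|s-t|\le r,\ h(s)\ge2H,\ |y|\le r\}$. By (16), the restriction has mass at least $3$. Normalize it to mass $3$, and apply Step 3 on $B(t,2r)$. This measure is uniform in $y\in[-r,r]$, so $e^\chi\le C(H/r)^3$ on $\mathcal R$. Also $\omega_j=1$ on $\mathcal R$. Thus (14) gives $|\tilde U|\le\Lambda^Ce^\Phi$ there.

Put $\delta=\exp(-\Lambda^{1/4})$ and
$$v(z)=\tilde U(z)\exp\big(-\ell(z)+(z-t)^2/r^2\big).$$
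Then $|v(t)|\ge c$. By (17), $|v|\le\Lambda^C$ on $\mathcal R$, and $|v|\le\Lambda^C\delta$ where $|s-t|\ge2r$ or $|y|=H$. Since $e^{-\kappa}\le\delta$, (5) and (12) give
$$\bar\partial v=e^{-iSy}f(s,y),\qquad|f|+|y||\partial_yf|\le C\frac{\varepsilon(|y|)}{|y|}\big(|v(s)|+\delta\big).\tag{18}$$
Extend $f$ by zero outside $\mathcal R$. At real points within $2r$ of $t$, the Cauchy–Pompeiu formula reads
$$v=\mathcal C(e^{-iSy}f)+O(\Lambda^C\delta).\tag{19}$$

Suppose that $|S|>C_1\kappa$. Consider the part of the Cauchy transform in (19) that comes from $y>0$. Its Fourier transform along the real axis is supported on a half-line, where it is a constant multiple of
$$\int_0^He^{-(|\xi|+iS)y}\,\hat f(\xi,y)\,dy.$$
Estimate this directly on $(0,1/|S|)$, and integrate by parts on $(1/|S|,H)$. Treat $y<0$ in the same way. By (18) and the theorems of Minkowski and Plancherel,
$$\|\mathcal C(e^{-iSy}f)\|_2\le C\varepsilon(1/|S|)\,\big(\|v\|_2+\delta r^{1/2}\big),$$
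with norms taken on $[t-3r,t+3r]$. Choose $C_1$ so that $C\varepsilon(1/|S|)\le1/2$. Then (19) yields $\|v\|_2\le\Lambda^C\delta r^{1/2}$.

Finally, evaluate (19) at $t$:
$$c\le\Lambda^C\delta+C\int_{t-3r}^{t+3r}\frac{\varepsilon(|s-t|)}{|s-t|}\big(|v(s)|+\delta\big)ds.$$
Use $|v|\le\Lambda^C$ where $|s-t|<r\delta^{1/2}$, and the $L^2$ bound elsewhere. The right side is then at most $\Lambda^C\delta^{\sigma/2}$. This is a contradiction for large $\Lambda_0$.

**Step 6: linear growth of $\nu$.** Let $H_0=\Lambda_0/\kappa$ and $\mathcal B=\{s:h(s)>0,\ |\phi'(s)|>C_1\kappa\}$.

In an interval of length $r$, the points at which (16) fails have $m\mathbf 1_{h\ge2H}\,ds$-measure at most $2\Lambda^{1/4}/r$. Therefore, for $H\ge H_0$ and $|I|\ge H$, Step 5 gives
$$\int_{I\cap\mathcal B\cap\{h\ge2H,\ d\ge H\}}m\,ds\le C\frac{|I|}H\,\kappa\,(\kappa H)^{-1/4}.\tag{20}$$

Now let $|I|=2R$ with $R\ge H_0$. We claim that
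$$\int_{I\cap\mathcal B}m\,\min(h,R)\,ds\le C\kappa R.\tag{21}$$
Sort the points by the size of $\min(h/2,d,R)$.

If this minimum is below $H_0$, then $h<2H_0$ or $d<H_0$. By (15), such points contribute at most $C\kappa R$.

If it lies in $[H,2H)$ with $H=2^lH_0$, then $\min(h,R)<4H$ or $d<2H$. In the first case apply (20) to $I$. In the second, apply it to the two end intervals of length $2H$. Either contribution is at most $C\kappa R(\kappa H)^{-1/4}$. Summing over $l\ge0$ proves (21).

It remains to treat the small slopes. Put $\kappa'=4C_1\kappa$ and, in the upper half of $\Omega$,
$$\Upsilon=\frac{\kappa'^2}{\Phi_s-i\Phi_y-i\kappa'}.$$
This function is locally Lipschitz. Since $\Phi_y\ge0$, it satisfies $|\Upsilon|\le\kappa'$. By (11),
$$\bar\partial\Upsilon=-\pi\,(1+i\phi'/\kappa')^{-2}\,\nu.$$
The real part of $(1+i\phi'/\kappa')^{-2}$ is at least $1/2$ off $\mathcal B$, and at least $-1$ on $\mathcal B$.

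Apply Green's formula on $(I\cap[0,1])\times[y_1,y_2]$, and let $y_1\downarrow0$ and $y_2\uparrow\min(R,\eta)$. The boundary integral is at most $C\kappa R$ in modulus. With (21), this gives $\int_Im\min(h,R)\,ds\le C\kappa R$. Using (15) for $R\le H_0$, we conclude that
$$\nu(B(t,R))\le C\kappa R\qquad\text{for }t\in[0,1],\ R\ge r_1.\tag{22}$$

**Step 7: conclusion.** Let $G_\Omega$ be the Green function of $\Omega$, with singularity $-\log|z-\zeta|$. It is at least $c$ on $[0,1]^2$, and at most $\log(2/|z-\zeta|)$ everywhere. For $t\in[0,1]$, (11) and (22) give
$$\begin{aligned}\Phi(t)&=L-\sum_{t_l\in T}G_\Omega(t,t_l)+\int G_\Omega(t,\zeta)\,d\nu(\zeta)\\&\le C\kappa-cN+\int\log^+\frac{r_1}{|t-\zeta|}\,d\nu(\zeta).\end{aligned}\tag{23}$$

We have $\|x\|_{L^1}=1$, $|x|\le C\rho\,d^{\sigma-1}$ and $\rho\le e^{C\kappa}$. Hence, for small $c$, the set $\{\rho\ge c\}$ has measure at least $e^{-C\kappa}$. For large $C_*$, the set $\mathcal O$ has less than half this measure. So there is a set $X$, contained in an interval of length $r_1$, with $|X|\ge e^{-C\kappa}$ and $\Phi\ge-C$ on $X$.

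Average (23) over $X$. For each $\zeta$, the mean of the logarithm is at most $C+\log(1/|X|)\le C\kappa$. By (22), the points $\zeta$ that contribute have total mass at most $C$. Thus $cN\le C\kappa$, and the theorem follows. ∎

### 4.2. Applications

Every zero of $x$ is given multiplicity at least one. A zero $a$ has multiplicity at least $m\in\mathbb N$ if $x(t)=O(|t-a|^m)$.

**Corollary 1.** *Let $x\not\equiv0$ satisfy (3). Then $x$ has at most $C\kappa$ zeros in $(0,1)$, counted with multiplicity. Moreover, for every measurable $X\subset(0,1)$ of positive measure,*
$$\|x\|_{L^1(0,1)}\le\big(C/|X|\big)^{C\kappa}\sup_X|x|.$$

**Proof.** Take finitely many distinct zeros $a_l$, of multiplicities at least $m_l$. Starting at $a_l$, place $n_l=\lceil m_l/(2C_0)\rceil$ points with spacing $\delta^{1/m_l}$. As $\delta\to0$, the values of $x$ at these points are $O(\delta)$, while $\mathfrak d^{-C_0}=O(\delta^{-1/2})$. If $\sum n_l\ge C_0\kappa$, then (10) forces $x\equiv0$. Hence $\sum m_l\le2C_0^2\kappa$.

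For the second assertion, choose $N=\lceil C_0\kappa\rceil$ points of $X$ with $|t_l-t_{l'}|\ge|l-l'|\,|X|/(2N)$. Then $\mathfrak d\ge(c|X|)^N$, and (10) applies. ∎

**Corollary 2.** *Consider the system $D_jx_j=f_j(t,x)$, $j=1,\dots,n$, with combined operators as in Theorem 1. Suppose that $f_j$ is $K_j$-Lipschitz in $x$, and put $\kappa=1+\max_jK_j^{1/\alpha_j}$. If $x$ and $\bar x$ are solutions with integrable right-hand sides, then, for any $N\ge C_0\kappa$ distinct points of $(0,1)$,*
$$\|x-\bar x\|_{L^1}\le\mathfrak d^{-C_0}\max_l|x(t_l)-\bar x(t_l)|.$$
*Distinct solutions meet at most $C\kappa$ times in $(0,1)$, counted with multiplicity.*

**Proof.** The difference $x-\bar x$ satisfies (3) with $F_j=0$. ∎

**Remark 1.** Corollary 2 covers the Hamiltonian systems
$${}_CD^\gamma x=\partial_\lambda\mathcal H(t,x,\lambda),\qquad{}_{RL}D^{1-\gamma}\lambda=\partial_x\mathcal H(t,x,\lambda)$$
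for every $\gamma\in[0,1]$, provided that the gradient of $\mathcal H$ is $K$-Lipschitz in $(x,\lambda)$. Two distinct solutions $(x,\lambda)$ then meet at most $C(1+K^{1/\alpha})$ times, whatever their boundary conditions.

We now turn to optimal controls. Fix one kernel, one $\gamma\in[0,1]$, and $x^0,x^1\in\mathbb R^n$. Let $\mathbb H=H^{\alpha/2}((0,1),\mathbb R^n)$, and consider
$$\begin{gathered}\int_0^1F(t)\cdot x(t)\,dt\longrightarrow\max,\\D[x;x^0,x^1]=f(t,x)+B(t)u(t),\\x\in\mathbb H,\qquad u\ \text{measurable},\qquad|u(t)|\le1\ \text{a.e.}\end{gathered}\tag{24}$$
The end states are prescribed weakly, through the parameters in (1).

**Theorem 2** (Number of switchings). *Let $F\not\equiv0$ be a vector polynomial, and let $B$ be a continuous invertible $n\times n$ matrix function on $[0,1]$. Let $f$ be measurable in $t$ and $C^1$ in $x$, with $f(\cdot,0)\in L^2$ and $\|\partial_xf\|\le K$. Then every optimal control of (24) agrees a.e. with a function of Euclidean norm one that has at most*
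$$C\big(1+\deg F+K^{1/\alpha}\big)$$
*discontinuities in $(0,1)$. For $n=1$, it is bang-bang with at most this number of switchings.*

**Proof.** Since $\alpha<1$, test functions are dense in $\mathbb H$, and extension by zero is continuous. Extend $k$ to a smooth function on $(0,\infty)$ with bounded support. Then ${}_{RL}D^\gamma$ is the restriction of a Fourier multiplier with symbol
$$\bar a_0\Gamma(1-\alpha)\big[\gamma(i\xi)^\alpha+(1-\gamma)(-i\xi)^\alpha\big]+o(|\xi|^\alpha),\qquad|\xi|\to\infty.$$
The real part of the bracket is $\cos(\pi\alpha/2)|\xi|^\alpha$, so Gårding's inequality holds up to sign.

Let $(x^*,u^*)$ be optimal. It follows that
$$\mathcal L={}_{RL}D^\gamma-\partial_xf(\cdot,x^*):\mathbb H\to\mathbb H^*$$
is a Fredholm operator. Its adjoint is ${}_{RL}D^{1-\gamma}-\partial_xf(\cdot,x^*)^{\mathsf T}$. Since $\mathbb H\subset L^r$ for some $r>2$, the state equation is given by a $C^1$ map from $\mathbb H\times L^\infty$ to $\mathbb H^*$.

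Consider the convex cone
$$\mathcal K=\mathcal L\mathbb H-\{aB(u-u^*):a\ge0,\ |u|\le1\}.$$
We claim that there are $\lambda_0\in\{0,1\}$ and a nonzero $\lambda\in\mathbb H$ with
$$\mathcal L^*\lambda=\lambda_0F,\qquad\int_0^1\lambda\cdot B(u-u^*)\,dt\le0\quad\text{whenever }|u|\le1.$$

If $\mathcal K=\mathbb H^*$, the regularity condition of Zowe and Kurcyusz holds. Their Lagrange multiplier theorem [19] gives the claim with $\lambda_0=1$, and $\lambda\ne0$ because $F\ne0$. Otherwise, the image of $\mathcal K$ in the finite-dimensional cokernel of $\mathcal L$ is a convex cone different from the whole space. It lies in a half-space, which gives the claim with $\lambda_0=0$.

Thus $\lambda$ satisfies (3) with $\kappa=1+\deg F+K^{1/\alpha}$. By Lemma 4 and Corollary 1, it is continuous on $(0,1)$ and has at most $C\kappa$ zeros there. The variational inequality gives $u^*=B^{\mathsf T}\lambda/|B^{\mathsf T}\lambda|$ almost everywhere. ∎

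### 4.3. Sharpness

**Example 2** (The order $\kappa$ is attained). Let $D_1$ be any combined Caputo operator, and let $D_2$ be any combined operator. For $N\ge2$ we construct a nonzero solution of (3), with $F_j=0$ and $\kappa\le CN$, that vanishes at $t_l=l/N$ for $0<l<N$.

Let $v_1=\sin\pi Nt$ on $[\frac1{2N},1-\frac1{2N}]$, extended by constants. Let $v_2$ agree with $v_1$ on this interval and vanish near $0$ and $1$. We can arrange that $\|v_j^{(m)}\|_\infty\le CN^m$ for $m\le2$. Integration by parts gives
$$\|{}_CD^\gamma v\|_\infty\le C\|v\|_\infty^{1-\alpha}\|v'\|_\infty^\alpha.\tag{25}$$

Take nonzero, even, smooth functions $\psi_j\ge0$ supported in $\{j<|t|<j+1\}$. Put $\psi_{jl}(t)=\psi_j((t-t_l)/r)$, where $r=\delta/N$. We have $|k_j'(t)|\le Ct^{-1-\alpha_j}$, with a matching lower bound near zero. So the matrix $(D_j\psi_{jl'}(t_l))_{l,l'}$ has diagonal entries of modulus at least $cr^{-\alpha_j}$. Its off-diagonal absolute row sums are at most $C\delta^{1+\alpha_j}r^{-\alpha_j}$.

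Fix a small $\delta$. By diagonal dominance and (25), there are coefficients $|c_{jl}|\le C$ such that $x_j=v_j+\sum_lc_{jl}\psi_{jl}$ satisfies
$$x_j(t_l)=D_jx_j(t_l)=0\quad\text{for all }l.$$
The corrections to the two components have disjoint supports, so $|x|\ge|v_1|$. Since $x_j'$ vanishes near the ends, $(D_jx_j)'=D_jx_j'$. Applying (25) to $x_j$ and $x_j'$, we obtain
$$|D_jx_j|\le CN^{\alpha_j}\min\big(1,N\min_l|t-t_l|\big)\le CN^{\alpha_j}|x|.$$

Both $x$ and $0$ solve the linear system whose $j$th coefficient row is $(D_jx_j)\,x^{\mathsf T}/|x|^2$. Hence the order $\kappa$ cannot be lowered in the number of samples, zeros, or intersections.

**Example 3** (Smooth kernels do not suffice). Let $\gamma=1$. Take $x\in C^\infty[0,1]$ that is positive on $[0,3/4)$, vanishes on $[3/4,1]$, and has $x'(0)\ne0$. Put $g=t^{-\alpha}*x'$. Let $\psi$ be smooth, equal to $0$ near $0$ and to $1$ on $[1/2,1]$.

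The Volterra equation $x'(0)k_1+x''*k_1=(\psi g)'$ has a smooth solution that vanishes near $0$. It satisfies $k_1*x'=\psi g$. The kernel $k=t^{-\alpha}-k_1$ has the form $t^{-\alpha}\bar A(t)$, with $\bar A\in C^\infty[0,1]$ and $\bar A(0)=1$.

For this kernel, ${}_CD^1x=(1-\psi)g$, so $|{}_CD^1x|\le K|x|$ for some $K$. Yet $x$ vanishes on an interval.

## 5. Conclusions

Lipschitz systems with the combined operators of Definitions 1 and 2 need not be determined by their initial state. They are determined, stably, by their states at any $C(1+\max_jK_j^{1/\alpha_j})$ distinct interior instants, and this order is optimal. The same estimate controls intersections of trajectories and of Hamiltonian extremals, propagation of smallness from measurable sets, and the switchings in problem (24).

Several cases remain outside the proof. We used real kernels and a real $\beta>0$ in the analysis at the endpoints. We used bounded Lipschitz coefficients to fix the single scale $1/\kappa$, and do not know whether the results persist for coefficients in $L^r$ with $r>1/\alpha$. Finally, our estimates concern the whole state vector, so switching functions of underactuated systems require further ideas.
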